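# Byzantine-Robust Decentralized Stochastic Optimization with Near-Minimax Learning Error on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately agents with i.i.d. data can minimize a strongly convex cost when Byzantine agents are attached to their network through $B$ links. On every connected network, the minimax learning error is, up to a squared logarithm, the error left by deleting the worst $B$ regular links and letting each remaining component pool its data. The logarithm depends only on the ratio $\beta$ of Byzantine to regular links. The lower bound applies to all methods. The upper bound is attained by a total variation (TV)-penalized, variance-reduced method that only exchanges models between neighbors. In particular, robustness does not require a spectral gap: on a two-dimensional torus of any size, the mean error nearly matches the optimal rate with a trusted server. We also prove that the logarithmic factor cannot be replaced by a constant, since on this torus every method loses a factor $\sqrt{\log\log(1/\beta)}$.

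## 1. Introduction

In *decentralized stochastic optimization*, agents train a model by communicating with their neighbors. Suppose that each agent $w$ in a set $\mathcal R$ of size $R$ stores $J$ independent samples $z_{w,j}$ from a common distribution. The target model and the local costs are

$$x^*=\arg\min_{x\in\mathbb R^p}\mathbb E f(x;z),\qquad F_w(x)=\frac1J\sum_{j=1}^J f(x;z_{w,j}).\tag{1}$$

An agent working alone estimates $x^*$ with error of order $1/\sqrt J$. Cooperation reduces this to $1/\sqrt{RJ}$.

Cooperation also exposes the agents to Byzantine neighbors, which can send arbitrary messages [2]. Peng, Li and Ling [1] designed the BRAVO methods for this situation, and proved their learning errors optimal among subgradient methods for a TV-penalized problem. They closed by asking for the lower bound in the original, non-penalized problem, and singled out i.i.d. data as the case to study. This paper answers that question for each network separately, up to a logarithmic factor.

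### 1.1. Related works

With a *trusted server*, $N$ agents and a Byzantine fraction $\delta$, the optimal error for i.i.d. data scales as $\delta/\sqrt J+1/\sqrt{NJ}$ [3, 4]. Tight server-based bounds for heterogeneous data are given in [5].

Less is known for *decentralized robust aggregation*. The statistical guarantee of ByRDiE [6] lies between the local and the centralized rates. The guarantees in [7, 8, 9] require a well-connected regular network. The sharpest of them [9] needs the algebraic connectivity to exceed a multiple of the Byzantine weight at each agent. On a large grid with equal weights, this excludes even one Byzantine neighbor. Other recent works bound the generalization errors of particular methods [10], identify Byzantine agents statistically [11], or restrict the attacks to label poisoning [12]. None of these works gives the minimax error of a given network.

*TV penalties* were used for robustness in [13, 14, 15, 1]. They are also used for denoising on graphs, where the noise is controlled through the pseudo-inverse of the incidence matrix [16].

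Our analysis borrows several ideas. Giving up on a few agents goes back to almost-everywhere agreement [17], and counting attack links is customary in Sybil defense [18]. We use the random partitions of [19, 20] and, as in [21], turn them into a routing by duality. Partitions whose loss depends on the piece size instead of the graph size appear in [22]. Our first lower bound is a scenario argument in the style of [23]. The competition between $\sqrt{|S|}$ and the boundary of a set $S$, and the special role of dimension two, are familiar from the random field Ising model [24, 25].

### 1.2. Our contributions

**(C1)** We give a TV-penalized method whose error, on every network, is at most a squared logarithm times the error caused by $B$ link failures (Theorem 1). This factor does not depend on the network size, the dimension or the condition number.

**(C2)** We prove that no method beats the link-failure error by more than a constant, even with unlimited communication and computation (Theorem 2).

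**(C3)** We deduce that tori of dimension at least two nearly attain the trusted-server rate, whereas rings do not (Section 5). In dimension two, an additional unbounded factor is unavoidable (Theorem 3).

## 2. Problem Formulation

The regular agents form an undirected graph $\mathcal G=(\mathcal R,\mathcal E)$. For $S\subseteq\mathcal R$, let $\partial S$ be the set of edges with exactly one end in $S$.

**Assumption 1 (Network and Attacks).** The graph $\mathcal G$ is connected. After seeing all samples, an adversary gives each $w\in\mathcal R$ a set $\mathcal B_w$ of Byzantine neighbors, with $\sum_w|\mathcal B_w|\le B$ and $1\le B\le|\mathcal E|$. Their messages may depend on everything except the future random choices of the regular agents.

A *method* gives each regular agent a rule, possibly using private coins, for sending messages in synchronous rounds and producing an output $\hat x_w$. The rule may depend on $\mathcal G$, on $w$ and on all problem parameters. An agent sees its links as ports numbered by the adversary, so it is not told which neighbors are regular.

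For $q\in\{1,2\}$, the learning error is

$$\mathrm{Err}_q=\Big(\frac1R\sum_{w\in\mathcal R}\mathbb E\|\hat x_w-x^*\|^q\Big)^{1/q}.$$

Squared distances, as used in [1], correspond to $q=2$. The choice $q=1$ gives less weight to the few agents that the adversary can overwhelm. Let $\mathfrak M_q$ be the infimum over methods of the supremum of $\mathrm{Err}_q$ over attacks and over the problems allowed in Section 4.1.

The network enters our results through

$$\Gamma_q(B)=\max_{\mathcal D\subseteq\mathcal E,\ |\mathcal D|\le B}\ \sum_{S\text{ component of }\mathcal G-\mathcal D}|S|^{1-q/2},\qquad \gamma_q=\Big(\frac{\Gamma_q(B)}R\Big)^{1/q}.\tag{2}$$

If the links in $\mathcal D$ simply failed, pooling within a component $S$ would multiply the error of its members by $|S|^{-1/2}$. Thus $\gamma_q$ is the worst relative error under $B$ link failures. In particular, $\Gamma_2(B)$ is the largest number of components that $B$ deletions can create. We also write

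$$\beta=B/|\mathcal E|,\qquad \Lambda=\ln(5e/\beta),\qquad \mathrm{TV}(x)=\sum_{uv\in\mathcal E}\|x_u-x_v\|.$$

All norms are Euclidean unless indicated, and $c,C$ denote positive absolute constants.

### 2.1. Prior work of BRAVO

BRAVO [1] adds to the local costs an $\ell_1$ penalty of weight $\lambda$ on the differences between neighboring models. It takes subgradient steps using the corrected gradient

$$g_w^k=f'(x_w^k;z_{w,i})-f'(\phi^k_{w,i};z_{w,i})+\frac1J\sum_{j=1}^Jf'(\phi^k_{w,j};z_{w,j}),\tag{3}$$

where $i$ is a fresh uniform index. Each $\phi^k_{w,j}$ is an earlier iterate of agent $w$, initially $x_w^0$. In SAGA [26] it is the last iterate at which sample $j$ was drawn. In LSVRG [27] it is a snapshot common to all $j$.

### 2.2. Weakness of exact penalization

The analysis in [1] takes $\lambda$ large enough to force consensus. Its threshold is $\sqrt R$ times the largest local gradient entry at the optimum, divided by the smallest nonzero singular value of the incidence matrix. On a two-dimensional torus this multiplier is of order $R$. Each Byzantine link pushes with a force proportional to $\lambda$, so the resulting error bound diverges as the network grows.

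With i.i.d. data, a much smaller penalty suffices. The gradients at $x^*$ of a set $S$ of agents largely cancel, and their sum is of order $\sqrt{|S|}$. The penalty only has to balance this sum against $\lambda|\partial S|$, and only for sets too small to be accurate on their own.

## 3. Our Proposed Methods

Let $\mu$, $L$ and $\sigma$ be the constants of Section 4.1, and put $\kappa=L/\mu$. The error scale of a single agent is

$$s=\frac{\sigma}{\mu\sqrt J}.$$

We modify BRAVO in three ways. The penalty is Euclidean, its weight is set by (2), and each agent stays near its own local solution. Write $\mathrm{sgn}(x)=x/\|x\|$, with $\mathrm{sgn}(0)=0$.

**Algorithm 1** (at each regular agent $w$, with inputs $\lambda,\alpha,K$).

1. Without communication, find $x_w^0$ with $\|F_w'(x_w^0)\|\le\mu s$. Let $\Pi_w$ be the projection onto the ball of radius $4\sqrt\Lambda\,s$ around $x_w^0$.
2. For $k=0,\dots,K-1$, send $x_w^k$ to all neighbors and receive a vector $m_{vw}^k$ from each neighbor $v$. Compute $g_w^k$ by (3) and set
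$$x_w^{k+1}=\Pi_w\Big(x_w^k-\alpha\Big(g_w^k+\lambda\sum_v\mathrm{sgn}(x_w^k-m_{vw}^k)\Big)\Big).\tag{4}$$
3. Output $x_w^K$.

Let $d$ bound the total number of neighbors of a regular agent. It affects only the step size. For a target level $\tau\in[\gamma_q,1]$, define

$$\lambda_\tau=208\Lambda^2\mu s\,\frac{\tau^{1-q}\Gamma_q(B)}B,\qquad \alpha_\tau=\frac{\gamma_q^2}{\mu\big(18\kappa\sqrt\Lambda+\lambda_\tau d/(\mu s)\big)^2},\qquad K_\tau=\Big\lceil\frac{2\Lambda}{\mu\alpha_\tau}\Big\rceil.\tag{5}$$

For $q=1$, one run with $\tau=\gamma_1$ is enough. For $q=2$, heavily attacked agents need to fall back on coarser estimates. We therefore combine several runs, in the spirit of Lepski's method [28].

**Algorithm 2** (at each regular agent $w$, with $q=2$).

1. Let $m=\lfloor\log_2(1/\gamma_2)\rfloor$ and $u_w^{-1}=x_w^0$.
2. For $j=0,\dots,m$, run Algorithm 1 with the parameters (5) for $\tau=2^{-j}$. Let $u_w^j$ be the projection of its output onto the ball of radius $600\sqrt\Lambda\,2^{-j}s$ around $u_w^{j-1}$.
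3. Output $u_w^m$.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 2 (Strong Convexity and Smoothness).** Each sample cost $f(\cdot;z)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 3 (I.I.D. Data).** The samples are i.i.d., $\mathbb Ef'(x^*;z)=0$, and $\|f'(x^*;z)\|\le\sigma$ almost surely.

The gradient noise is restricted only at $x^*$. Nothing is assumed about $\mathcal G$ beyond connectivity.

### 4.2. Main theorems

We begin with two facts about graphs.

**Lemma 1.** For all integers $b,b'\ge0$,
$$\Gamma_q(b)\le\Big(1+\frac{4b}{b'+1}\Big)\Gamma_q(b').$$
Consequently, $\beta R/5\le\Gamma_q(B)\le R$ and $\beta/5\le\gamma_q\le1$.

The second fact is the main step. Let $\mathbf e_w$ be the standard basis vectors of $\mathbb R^{\mathcal R}$. If $\mathbf e_w$ stands for the noise of agent $w$, the lemma routes this noise along the edges with little congestion and leaves small remainders.

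**Lemma 2.** Let $\tau\in[\gamma_q,1]$, $M=\tau^{1-q}\Gamma_q(B)$ and $\Theta=104\Lambda M$. There are vectors $a_{wv}=-a_{vw}$ for $wv\in\mathcal E$, and $b_w,c_w$ for $w\in\mathcal R$, all in $\mathbb R^{\mathcal R}$, such that

$$\mathbf e_w=\sum_{v:\,wv\in\mathcal E}a_{wv}+b_w+c_w,\qquad \|a_{wv}\|\le\frac\Theta B,\qquad\|b_w\|\le9\tau,\qquad\sum_w\|c_w\|\le\Theta.$$

These vectors are used only in the analysis.

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $q\in\{1,2\}$.

(a) For $\tau\in[\gamma_q,1]$, $\lambda=\lambda_\tau$ and $0<\alpha\le\alpha_\tau$, the iterates of Algorithm 1 satisfy

$$\sum_{w\in\mathcal R}\mathbb E\big(\|x_w^k-x^*\|-100\sqrt\Lambda\,\tau s\big)_+\le Cs\Big[\Big(1-\frac{\mu\alpha}2\Big)^k\sqrt\Lambda\,R+\Lambda^2\tau^{1-q}\Gamma_q(B)\Big].\tag{6}$$

(b) Use Algorithm 1 with the parameters (5) for $\tau=\gamma_1$ if $q=1$, and Algorithm 2 if $q=2$. Then
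$$\mathrm{Err}_q\le C\Lambda^2s\gamma_q.$$

Both statements remain true if the adversary also deletes up to $B$ regular links.

**Remark 1.** Since $\tau^{1-q}\Gamma_q(B)\le\gamma_qR$, each run takes
$$O\big(\kappa^2\Lambda^2/\gamma_q^2+\Lambda^5(dR/B)^2\big)$$
rounds. When $d$ is comparable to the average degree, this is $\tilde O(\kappa^2/\beta^2)$, whatever $R$, $J$ and $p$ are. Variance reduction is what keeps $J$ out of this bound. The proof also allows $\Gamma_q(B)$ to be replaced throughout by any upper bound not exceeding $R$.

The next result holds for every method.

**Theorem 2.** For every connected $\mathcal G$, every $1\le B\le|\mathcal E|$, $p\ge1$, $J\ge1$ and $q\in\{1,2\}$, we have $\mathfrak M_q\ge cs\gamma_q$. This holds even if the Byzantine links are placed before the samples are drawn. Hence

$$c\,\frac{\sigma}{\mu\sqrt J}\,\gamma_q\ \le\ \mathfrak M_q\ \le\ C\ln^2\Big(\frac{5e}\beta\Big)\frac{\sigma}{\mu\sqrt J}\,\gamma_q.\tag{7}$$

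**Remark 2.** The target in [1] is the minimizer $\tilde x^*$ of $\sum_wF_w$. Strong convexity gives $\mathbb E\|\tilde x^*-x^*\|^2\le s^2/R$, and $\gamma_q\ge R^{-1/2}$. So the upper bound in (7) also holds for the target $\tilde x^*$. The lower bound holds for it whenever $\gamma_q\ge C R^{-1/2}$.

The two sides of (7) cannot be brought within a constant factor of each other.

**Theorem 3.** Let $\mathcal G$ be a two-dimensional torus whose side is a power of two, and let $\beta\le16^{-4}$. Then
$$\mathfrak M_1\ge c\,s\,\beta\sqrt{\ln\ln(1/\beta)}.$$

On this torus $\gamma_1$ is of order $\beta$ when $\beta\ge R^{-1/2}$, as we show next. The ratio $\mathfrak M_1/(s\gamma_1)$ is therefore unbounded.

## 5. Examples

Suppose that all degrees of $\mathcal G$ equal $d_0$ and that

$$|\partial S|\ge c_0d_0\sqrt{|S|}\qquad\text{whenever }|S|\le R/2.\tag{8}$$

After $B$ deletions, at most one component is larger than $R/2$, and the boundaries of the components have total size at most $2B=\beta d_0R$. Hence $\Gamma_1(B)\le\sqrt R+\beta R/c_0$ and $\Gamma_2(B)\le1+\beta R/c_0$. Lemma 1 and the choice $\mathcal D=\emptyset$ give matching lower bounds.

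Condition (8) holds with a constant $c_0$ on complete graphs, expanders and hypercubes. It also holds on tori of any fixed dimension at least two [29]. On a ring, $B$ deletions leave $B$ arcs. We obtain the following orders.

| Regular network | $\gamma_1$ | $\gamma_2$ |
|---|---|---|
| Ring | $\sqrt\beta$ | $\sqrt\beta$ |
| Torus of fixed dimension at least two | $\beta+R^{-1/2}$ | $\sqrt\beta$ |
| Complete graph, expander, hypercube | $\beta+R^{-1/2}$ | $\sqrt\beta+R^{-1/2}$ |

Theorem 1 also covers the capture of agents in a fixed network. Capturing an agent amounts to deleting its links and giving each of its neighbors one Byzantine link. If an arbitrary fraction $\delta\le1/4$ of a two-dimensional torus with $N$ agents is captured, the remaining agents therefore reach the mean error

$$O\Big(\frac{\sigma}{\mu}\ln^2\frac1\delta\cdot\Big(\frac{\delta}{\sqrt J}+\frac1{\sqrt{NJ}}\Big)\Big).$$

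This is the trusted-server rate up to the logarithm, although the algebraic connectivity is of order $1/N$.

## 6. Conclusions

With i.i.d. data, $B$ Byzantine links are about as harmful as the worst $B$ link failures, on every network. A TV penalty of suitable weight attains this limit, so TV penalization is nearly optimal among all methods.

The exact worst-case ratio $\mathfrak M_1/(s\gamma_1)$ remains open. Our results place it between the orders $\sqrt{\log\log(1/\beta)}$ and $\log^2(1/\beta)$. It is also open whether the penalty can be tuned without bounds on $B$ and $\Gamma_q(B)$.

## Appendix A. Proof of Lemma 1

Delete at most $b$ edges, and give each resulting component $S$ the weight $|\partial S|$. The total weight is at most $2b$. Start with one group per component, and merge two groups whenever their combined weight is at most $b'$. At the end, any two groups together weigh at least $b'+1$. So there are at most $1+4b/(b'+1)$ groups.

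A group with a single component contributes at most $R^{1-q/2}\le\Gamma_q(b')$ to the sum in (2). Every other group has weight at most $b'$. Deleting the boundaries of its members makes each of them a component, so it also contributes at most $\Gamma_q(b')$. This proves the inequality.

Taking $b=|\mathcal E|$ and $b'=B$ gives $R\le(5/\beta)\Gamma_q(B)$. The remaining claims follow directly. ∎

## Appendix B. Proof of Lemma 2

The families $(\sum_va_{wv}+b_w+c_w)_{w\in\mathcal R}$ that obey the norm bounds form a compact convex set. By the separation theorem, this set contains $(\mathbf e_w)_w$ if all vectors $x_w\in\mathbb R^{\mathcal R}$ satisfy

$$\sum_w\langle\mathbf e_w,x_w\rangle\le\frac\Theta B\mathrm{TV}(x)+9\tau\sum_w\|x_w\|+\Theta\max_w\|x_w\|.\tag{9}$$

We prove (9) by decomposing $x$ at random into piecewise constant functions.

**Step 1 (Decomposition).** Draw independently a uniform ordering of $\mathcal R$, a uniform $U\in[0,1]$, and a set $Z$ that contains each agent independently with probability $\tau^2$. Call $0$ and the points $x_z$, $z\in Z$, *anchors*. Let $\mathrm{anc}(w)$ be an anchor nearest to $x_w$, and let $r_w\le\|x_w\|$ be its distance from $x_w$. Note that $|r_u-r_v|\le\|x_u-x_v\|$.

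For $0<t<r_w$, let the label $\ell_t(w)$ be the first agent $v$ in the ordering with $\|x_v-x_w\|\le t$. For $t\ge r_w$, let $\ell_t(w)=*$. Put $t_k=2^{k+U}$ for $k\in\mathbb Z$, abbreviate $\ell_{t_k}$ to $\ell_k$, and define

$$\Delta_k(w)=\begin{cases}x_{\ell_k(w)}-x_{\ell_{k+1}(w)},&t_{k+1}<r_w,\\ x_{\ell_k(w)}-\mathrm{anc}(\ell_k(w)),&t_k<r_w\le t_{k+1},\\ 0,&r_w\le t_k.\end{cases}$$

In the middle case the norm is at most $r_w+t_k$. Hence $\|\Delta_k(w)\|\le3t_k$ in all cases. The sum over $k$ telescopes, and gives

$$x_w=y_w+\sum_k\Delta_k(w),$$

where $y_w$ is an anchor with $\|y_w-x_w\|\le3r_w$. In particular, $\|y_w\|\le4\|x_w\|$.

**Step 2 (Anchors).** Assign each $w$ with $y_w\ne0$ to some $z\in Z$ with $x_z=y_w$, and let $n_z$ count the agents assigned to $z$. Then

$$\sum_w\langle\mathbf e_w,y_w\rangle\le\sum_{z\in Z}\sqrt{n_z}\,\|x_z\|\le\frac12\sum_{z\in Z}\Big(\tau n_z+\frac1\tau\Big)\|x_z\|\le2\tau\sum_w\|x_w\|+\frac1{2\tau}\sum_{z\in Z}\|x_z\|.$$

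The expectation is at most $\frac52\tau\sum_w\|x_w\|$.

**Step 3 (Increments).** Let $\mathcal D_k$ be the set of edges whose ends have different labels $\ell_k$. Both $\ell_k$ and $\Delta_k$ are constant on each component $S$ of $\mathcal G-(\mathcal D_k\cup\mathcal D_{k+1})$. Such a component contributes zero to $\sum_w\langle\mathbf e_w,\Delta_k(w)\rangle$ if its label is $*$, and at most $3t_k\sqrt{|S|}$ otherwise.

For both values of $q$ we have $\sqrt{|S|}\le\tau|S|+\tau^{1-q}|S|^{1-q/2}$. Lemma 1 then gives

$$\sum_w\langle\mathbf e_w,\Delta_k(w)\rangle\le3t_k\Big[\tau\,|\{w:r_w>t_k\}|+M+\frac{4M}B\big(|\mathcal D_k|+|\mathcal D_{k+1}|\big)\Big].$$

The left side vanishes unless $t_k<\max_w\|x_w\|$. Summing over these $k$ yields

$$\sum_{k}\sum_w\langle\mathbf e_w,\Delta_k(w)\rangle\le6\tau\sum_w\|x_w\|+6M\max_w\|x_w\|+\frac{18M}B\sum_kt_k|\mathcal D_k|.\tag{10}$$

**Step 4 (Cut edges).** Fix an edge $uv$ and let $\rho=\|x_u-x_v\|$. Averaging over $U$ gives

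$$\mathbb E\sum_kt_k\mathbf 1\{uv\in\mathcal D_k\}=\frac1{\ln2}\int_0^\infty\mathbb P\big(\ell_t(u)\ne\ell_t(v)\big)\,dt.$$

Exactly one of the two labels is $*$ on a set of $t$ of length $|r_u-r_v|\le\rho$.

For the remaining case, consider the agents whose points lie within distance $t$ of $x_u$, and those whose points lie within distance $t$ of $x_v$. Let $i$ and $j$ be the sizes of the intersection and the union of these two sets. If the labels differ and neither is $*$, then the union avoids $Z$ and its first element lies outside the intersection. This has probability

$$(1-\tau^2)^j\,\frac{j-i}j\le\varphi(j)-\varphi(i),\qquad\text{where }\ \varphi(n)=\sum_{l=1}^n\frac{(1-\tau^2)^l}l\le2\ln\frac1\tau.$$

Let $n(t)=|\{w:\|x_w-x_u\|\le t\}|$. Then $n(t-\rho)\le i\le j\le n(t+\rho)$. Since $\varphi\circ n$ is nondecreasing and nonnegative,

$$\int_0^\infty\big[\varphi(n(t+\rho))-\varphi(n(t-\rho))\big]\,dt\le4\rho\ln\frac1\tau.$$

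Lemma 1 gives $\ln(e/\tau)\le\Lambda$. Therefore $\mathbb E\sum_kt_k|\mathcal D_k|\le(4\Lambda/\ln2)\,\mathrm{TV}(x)$. Take expectations in (10) and add the bound of Step 2. Since $72/\ln2<104$, this proves (9). ∎

## Appendix C. Proof of Theorem 1

Translate and rescale so that $x^*=0$, $\mu=1$ and $s=1$. Let $M$ and $\Theta$ be as in Lemma 2, and put $\varrho=2\sqrt\Lambda$ and $T=50\varrho\tau$. Then

$$\varrho\ge3,\qquad \beta R\le5\Gamma_q(B)\le5M,\qquad\frac{\lambda}{\sqrt\Lambda}=\frac{\varrho\Theta}B.\tag{11}$$

**Step 1 (Concentration).** Let $\xi_w=F_w'(0)$, and write $\xi[a]=\sum_wa(w)\xi_w$ for $a\in\mathbb R^{\mathcal R}$. Independence gives $\mathbb E\|\xi[a]\|^2\le\|a\|^2$.

Pinelis' inequality [30, Theorem 3.5] states that independent centered Euclidean vectors with $\|X_i\|\le b_i$ satisfy $\mathbb P(\|\sum_iX_i\|>t)\le2\exp(-t^2/(2\sum_ib_i^2))$. So for any positive $l\ge\|a\|$, the variable $Y=\|\xi[a]\|/l$ has $\mathbb P(Y>t)\le2e^{-t^2/2}$. Integrating this tail gives

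$$\mathbb E\big[Y^2\mathbf 1\{Y>\varrho\}\big]\le(8\Lambda+4)e^{-2\Lambda}\le\beta.\tag{12}$$

Call $w$ *typical* if $\|\xi_w\|\le\varrho$. Strong convexity gives $\|x_w^0\|\le\|\xi_w\|+1$. Hence the ball of a typical agent contains $0$, and all its iterates have norm at most $4\varrho$. Smoothness and (3) then give $\|g_w^k\|\le9\kappa\varrho$.

Call a regular edge *good* if it is not deleted and both its ends are typical. Let $n_0$ count the other regular edges together with the Byzantine links. By (12), an agent is atypical with probability at most $\beta/9$. So $\mathbb En_0\le3B$.

**Step 2 (Lyapunov function).** A quadratic Lyapunov function would be dominated by the heavily attacked agents. We use one that is nearly flat below $T$ and nearly linear above it. Define

$$\chi(r)=\begin{cases}(r/T)^\Lambda,&r\le T,\\(r/T)^{1/\Lambda},&r>T,\end{cases}\qquad\Phi(x)=\int_0^{\|x\|}\chi(r)\,dr,\qquad\psi(x)=\Phi'(x)=\chi(\|x\|)\,\mathrm{sgn}(x).$$

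We have $(\|x\|-T)_+\le\Phi(x)\le\|x\|\chi(\|x\|)$. The map $\psi$ is $(\Lambda/T)$-Lipschitz, because $\chi'(r)$ and $\chi(r)/r$ are at most $\Lambda/T$. Also $\chi(r)\le\tau^{-1/\Lambda}\le3$ for $r\le4\varrho$.

We need the following inequality, a form of $\delta$-monotonicity in the sense of [31]:

$$\langle\mathrm{sgn}(x-x'),\psi(x)-\psi(x')\rangle\ge\Lambda^{-1/2}\|\psi(x)-\psi(x')\|.\tag{13}$$

It is clear if either vector is zero. Otherwise assume $\|x'\|\le\|x\|$, and let $a=\|x'\|/\|x\|$ and $b=\chi(\|x'\|)/\chi(\|x\|)$. Put $u=1-a$, $v=1-b$ and $t=1-\cos\angle(x,x')$. Since $a^\Lambda\le b\le a^{1/\Lambda}$, Bernoulli's inequality gives $v\le\Lambda u$ and $u\le\Lambda v$.

Divide $x-x'$ by $\|x\|$, and divide $\psi(x)-\psi(x')$ by $\chi(\|x\|)$. The inner product of the resulting vectors is $I=uv+t(a+b)\ge0$. The product of their squared norms is

$$(u^2+2ta)(v^2+2tb)\le u^2v^2+2\Lambda t(a+b)uv+t^2(a+b)^2\le\Lambda I^2.$$

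This proves (13).

**Step 3 (One iteration).** Let $V^k=\sum_{w\text{ typical}}\Phi(x_w^k)$. Put $y_w=\psi(x_w^k)$ for typical $w$, and $y_w=0$ otherwise, so that $\|y_w\|\le3$. Let $h_w$ be the vector multiplied by $\alpha$ in (4). For typical $w$ we have $\|h_w\|\le H:=9\kappa\varrho+\lambda d$, and $\Pi_w$ does not increase norms. Therefore

$$V^{k+1}\le V^k-\alpha\sum_w\langle y_w,h_w\rangle+\frac{\Lambda\alpha^2RH^2}{2T}.\tag{14}$$

The last term is at most $\alpha\Lambda M$, because $\alpha H^2\le\gamma_q^2$ and $R\gamma_q^2/\tau\le M$.

Consider first the penalty part of $\sum_w\langle y_w,h_w\rangle$. Pair the two ends of each good edge and apply (13). At most $2n_0$ ports remain, and each contributes at least $-3\lambda$. The edges that are not good contribute at most $6n_0$ to $\mathrm{TV}(y)$. So, whatever the Byzantine messages are, the penalty part is at least

$$\frac\lambda{\sqrt\Lambda}\mathrm{TV}(y)-12\lambda n_0.\tag{15}$$

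Next, given the samples and the past, $g_w^k$ has mean $F_w'(x_w^k)$. Since $y_w$ is a nonnegative multiple of $x_w^k$, strong convexity gives

$$\langle y_w,F_w'(x_w^k)\rangle\ge\|x_w^k\|\|y_w\|+\langle y_w,\xi_w\rangle.\tag{16}$$

By Lemma 2, $\xi_w=\sum_v\xi[a_{wv}]+\xi[b_w]+\xi[c_w]$. Pairing the two ends of each edge, we obtain

$$\sum_w\langle y_w,\xi_w\rangle\ge-\frac{\varrho\Theta}B\mathrm{TV}(y)-9\varrho\tau\sum_w\|y_w\|-6W,\tag{17}$$

where

$$W=\sum_{uv\in\mathcal E}\Big(\|\xi[a_{uv}]\|-\frac{\varrho\Theta}B\Big)_++\sum_w\big(\|\xi[b_w]\|-9\varrho\tau\big)_++\sum_w\|\xi[c_w]\|.$$

The variable $W$ depends only on the samples. By (11) and (12),

$$\mathbb EW\le|\mathcal E|\beta\Theta/B+9\tau\beta R+\Theta\le3\Theta.$$

If $\|x_w^k\|<18\varrho\tau$, then $\|y_w\|\le(18/50)^\Lambda\le\beta$. So in all cases

$$9\varrho\tau\|y_w\|\le\tfrac12\|x_w^k\|\|y_w\|+9\varrho\beta.\tag{18}$$

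The TV terms in (15) and (17) cancel by (11). Moreover, $\sum_w\|x_w^k\|\|y_w\|\ge V^k$. Substituting (15)–(18) into (14) gives

$$\begin{aligned}\mathbb EV^{k+1}&\le\Big(1-\frac\alpha2\Big)\mathbb EV^k+\alpha\big(9\varrho\beta R+18\Theta+36\lambda B+\Lambda M\big)\\&\le\Big(1-\frac\alpha2\Big)\mathbb EV^k+C\alpha\Lambda^2M.\end{aligned}$$

Iterating from $V^0\le12\varrho R$ bounds the contribution of the typical agents to (6). An atypical agent has $\|x_w^k\|\le4\|\xi_w\|$. By (12), these agents add at most $4\beta R\le20M$. This proves (a).

**Step 4 (Learning errors).** At $k=K_\tau$ we have $(1-\alpha_\tau/2)^kR\le\beta R\le5M$. Hence

$$\sum_w\mathbb E\big(\|x_w^{K_\tau}\|-T\big)_+\le C\Lambda^2\tau^{1-q}\Gamma_q(B).\tag{19}$$

For $q=1$ and $\tau=\gamma_1$, adding $RT=50\varrho\,\Gamma_1(B)$ proves (b).

For $q=2$, let $T_j=50\varrho2^{-j}$, so that the $j$-th radius in Algorithm 2 is $6T_j$. Say that run $j$ *fails* at $w$ if its output has norm above $2T_j$. By (19), the expected number of agents at which it fails is at most $C\Lambda^22^j\Gamma_2(B)/T_j$.

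Let $w$ be typical, so that $\|u_w^{-1}\|\le4T_0$. If $\|u_w^{j-1}\|\le4T_j$ and run $j$ does not fail, then its projection is inactive and $\|u_w^j\|\le2T_j=4T_{j+1}$. Thus $\|u_w^m\|\le2T_m$ if no run fails. If run $j$ is the first to fail, then
$$\|u_w^m\|\le4T_j+\sum_{i\ge j}6T_i\le16T_j.$$

An atypical agent has $\|u_w^m\|\le\|\xi_w\|+1+12T_0\le C\|\xi_w\|$. Using (12), $2^{-m}<2\gamma_2$ and $m+1\le2\Lambda$, we conclude that

$$\sum_w\mathbb E\|u_w^m\|^2\le4RT_m^2+C\sum_{j=0}^m\Lambda^22^jT_j\,\Gamma_2(B)+C\beta R\le C\Lambda^{7/2}\Gamma_2(B).$$

This proves (b). ∎

## Appendix D. Proof of Theorem 2

Let $z\in\{-1,1\}$ have mean $\theta$, let $\mathbf u\in\mathbb R^p$ be a fixed unit vector, and take

$$f(x;z)=\frac\mu2\|x\|^2-\frac\sigma2z\langle\mathbf u,x\rangle,\qquad\text{so that}\quad x^*=\frac{\sigma\theta}{2\mu}\mathbf u.\tag{20}$$

Assumptions 2 and 3 hold for every $\theta$.

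**Step 1 (A layered network).** Let $\mathcal D$ attain $\Gamma_q(\lfloor B/6\rfloor)$. We may assume that each edge of $\mathcal D$ joins two different components. Let $S(w)$ be the component of $w$, and define the integer $j(w)\ge0$ by $4^{j(w)-1}<|S(w)|\le4^{j(w)}$.

Let $\omega$ range over the sign vectors indexed by $0,\dots,\max_wj(w)$. Build a network on the pairs $(w,\omega)$ as follows.

- For $uv\in\mathcal E\setminus\mathcal D$, join $(u,\omega)$ to $(v,\omega)$.
- For $uv\in\mathcal D$, join $(u,\omega)$ to $(v,\omega')$ whenever $\omega$ and $\omega'$ agree outside the coordinates $j(u)$ and $j(v)$.

Fix any method. Node $(w,\omega)$ runs the rule of agent $w$, with independent coins and uniformly random port numbers. Its samples are independent with mean

$$\theta_\omega=\frac1{16\sqrt J}\sum_j2^{-j}\omega_j\in\Big[-\frac18,\frac18\Big].$$

Each layer $\mathcal R\times\{\omega\}$ is a copy of $\mathcal G$, and at most $6|\mathcal D|\le B$ links leave it. Declaring all other layers Byzantine is therefore an admissible attack on the problem (20) with $\theta=\theta_\omega$. Denote the minimizer of that problem by $x^*_\omega$.

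**Step 2 (Indistinguishable components).** Fix $(w,\omega)$, let $S=S(w)$, and let $\omega'$ be $\omega$ with coordinate $j(w)$ flipped. Exchanging $(u,\omega)$ with $(u,\omega')$ for all $u\in S$ is an automorphism of the network that preserves the rules.

This exchange alters the means of $2|S|J$ samples, each by $\Delta=2^{-j(w)}/(8\sqrt J)$. Two laws on $\{-1,1\}$ with means $\theta,\theta'$ have Kullback–Leibler divergence at most $(\theta-\theta')^2/(1-\theta'^2)$. The total divergence is thus at most $4|S|J\Delta^2\le1/16$. By Pinsker's inequality, the laws of the outputs $\hat x_{w,\omega}$ and $\hat x_{w,\omega'}$ are within total variation distance $1/2$.

On the other hand, $\|x^*_\omega-x^*_{\omega'}\|\ge s/(32\sqrt{|S|})$. Hence

$$\mathbb E\|\hat x_{w,\omega}-x^*_\omega\|^q+\mathbb E\|\hat x_{w,\omega'}-x^*_{\omega'}\|^q\ge\frac12\Big(\frac s{64\sqrt{|S(w)|}}\Big)^q.$$

Sum over $w$ and average over $\omega$. For some layer,

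$$\sum_w\mathbb E\|\hat x_{w,\omega}-x_\omega^*\|^q\ge\frac14\Big(\frac s{64}\Big)^q\Gamma_q(\lfloor B/6\rfloor).$$

Lemma 1 gives $\Gamma_q(B)\le25\,\Gamma_q(\lfloor B/6\rfloor)$, which finishes the proof. ∎

## Appendix E. Proof of Theorem 3

Here $B=2\beta R$. Set

$$n=\lfloor\log_{16}(1/\beta)\rfloor-1\ge3,\qquad A=16^n,\qquad\nu=\sqrt{\ln n},\qquad\epsilon=\nu\beta/16,\qquad\eta=\epsilon\sqrt A.$$

Then $A\le1/(16\beta)\le R/8$ and $\eta^2\le1/\nu\le1$. Tile the torus by squares of side $4^n$, each containing $A$ agents.

We use (20) with the two means $\theta=\pm\epsilon/\sqrt J$, whose minimizers are at distance $\epsilon s$. We will couple the two data sets so that they differ only inside squares of small total perimeter.

**Step 1 (Spreading the shift over $n$ scales).** Fix a tile $Q$. In this step, its samples $X_i$ are uniform signs. For a square $S\subseteq Q$ and $0<a\le\sqrt{|S|}$, define

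$$h_{S,a}=\frac{\sqrt{|S|}}{2a}\Bigg[\prod_i\Big(1+\frac{aX_i}{\sqrt{|S|J}}\Big)-\prod_i\Big(1-\frac{aX_i}{\sqrt{|S|J}}\Big)\Bigg],$$

where $i$ runs over the $|S|J$ samples in $S$. Both products are probability densities. So $\mathbb Eh_{S,a}=0$ and $\mathbb E|h_{S,a}|\le\sqrt{|S|}/a$. The densities of our two data laws on $Q$ differ by exactly $2\epsilon h_{Q,\eta}$.

Expanding the products gives $h_{S,a}=J^{-1/2}\sum_iX_i+r_{S,a}$, where $r_{S,a}$ consists of monomials of odd degree at least three. The remainders of disjoint squares are orthogonal. For $S\subseteq S'$, orthogonality of the monomials gives

$$\mathbb E[r_{S,a}r_{S',a}]=\frac{\sqrt{|S||S'|}}{a^2}\sum_{k\ge3\text{ odd}}\binom{|S|J}k\Big(\frac{a^2}{J\sqrt{|S||S'|}}\Big)^k\le\frac{|S|^2}{|S'|}\sum_{k\ge3}\frac{a^{2k-2}}{k!}.\tag{21}$$

Let $\mathcal S$ consist of the dyadic squares in $Q$ of side $2^j$ with $n<j\le2n$. Each agent lies in exactly $n$ of them, so

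$$h_{Q,\eta}=\frac1n\sum_{S\in\mathcal S}h_{S,\nu}+r,\qquad\text{where }\ r=r_{Q,\eta}-\frac1n\sum_{S\in\mathcal S}r_{S,\nu}.\tag{22}$$

By (21), $\mathbb Er_{Q,\eta}^2\le A\eta^4\le A/\nu^2$. Since $e^{\nu^2}=n$, (21) also gives

$$\mathbb E\Big(\sum_{S\in\mathcal S}r_{S,\nu}\Big)^2\le\sum_{j,j'}A\,4^{-|j-j'|}\frac n{\nu^2}\le\frac{5n^2A}{3\nu^2}.$$

Therefore $\mathbb Er=0$ and $\mathbb E|r|\le3\sqrt A/\nu$.

**Step 2 (Coupling).** For two data sets on $Q$, consider covers by squares in $\mathcal S$ of the agents whose samples differ. Define their distance as the least total perimeter $\sum4\sqrt{|S|}$ of such a cover. This is a metric.

Let $\Upsilon$ be $1$-Lipschitz in this metric. If $h$ has mean zero and depends only on the samples in $S\in\mathcal S$, then conditioning on the other samples gives $\mathbb E[\Upsilon h]\le2\sqrt{|S|}\,\mathbb E|h|$. By (22), the means of $\Upsilon$ under the two data laws differ by at most

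$$2\epsilon\Big(\frac1n\sum_{S\in\mathcal S}\frac{2|S|}\nu+\frac{6A}\nu\Big)=\frac{16\epsilon A}\nu=\beta A.$$

By Kantorovich–Rubinstein duality on a finite metric space, the largest such difference equals the least expected distance under a coupling. Use an optimal coupling independently in every tile. We obtain data sets $X^+$ and $X^-$ with the two required i.i.d. laws. They agree outside a union $U$ of squares whose expected total perimeter is at most $\beta R=B/2$.

With probability at least $1/2$, this total perimeter is at most $B$. On that event,
$$|\partial U|\le B\qquad\text{and}\qquad|U|\le\sqrt A\,B/4\le R/2.$$

**Step 3 (Attack).** On this event, form a network from $\mathcal R\setminus U$ and two copies of $U$. Join each copy to $\mathcal R\setminus U$ as in $\mathcal G$. One copy holds its part of $X^+$ and the other its part of $X^-$. All nodes run the method, with uniformly random port numbers.

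If the true data are $X^\pm$, the adversary draws $X^\mp$ from its conditional law and plays the copy holding those data. Outside the event it does nothing. It uses at most $B$ links.

On the event, the two problems produce the same execution. The at least $R/2$ agents outside $U$ thus give the same outputs for two minimizers at distance $\epsilon s$. By the triangle inequality, the two values of $\mathrm{Err}_1$ sum to at least $\epsilon s/4$. Hence

$$\mathfrak M_1\ge\frac{\epsilon s}8=\frac{s\beta\sqrt{\ln n}}{128}\ge c\,s\,\beta\sqrt{\ln\ln(1/\beta)}.\qquad∎$$
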